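\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}

\title{\bf Complete Linkage of Sparse Coefficient Vectors\\ without Group Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In panel data, a fast way to pursue homogeneity is to estimate a sparse coefficient vector for each individual and to group the estimates by complete linkage with the $\ell_\infty$-distance. However, the guarantees for this procedure require separated groups, and the known guarantees for complete linkage without separation deteriorate with the number of groups or the number of covariates. We show that sparsity alone gives a guarantee, and we find its exact exponential rate. Suppose that the estimates lie within distance $r$ of $K$ vectors, each with at most $s$ non-zero entries. Then the worst possible diameter of a fitted group is $2^{s+o(s)}r$, taken over all numbers of individuals, groups and covariates. For unrestricted vectors in dimension $p$, we lower the known approximation factor from $2^{O(p)}$ to $2^{O(p(\log\log p)^2/\log p)}$, and this exponent is optimal up to the iterated logarithms. The choice of distance is essential: with the Euclidean distance, the factor is unbounded already for vectors with $31$ non-zero entries.
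\end{abstract}

\section{Introduction}

Latent group models let individuals in a panel share coefficients, so that their data can be pooled. Most of the theory assumes a small number of groups whose coefficient vectors are far apart. In applications, some groups may be close together, and the groups may only approximate a richer form of heterogeneity. Exact recovery is then not the right target. What matters is that the individuals pooled together have similar coefficients.

We first recall some work on homogeneity pursuit. Bonhomme and Manresa (2015) estimated groups by a K-means criterion. Su, Shi and Phillips (2016) introduced the Classifier-Lasso. Vogt and Linton (2020) grouped regression curves by complete linkage. Bonhomme, Lamadon and Manresa (2022) treated groups as an approximation to continuous heterogeneity. Zhu, Jin and Han (2026), whose procedure motivates this paper, fit a SCAD regression to each individual and cluster the estimates by complete linkage with the $\ell_\infty$-distance. Their Proposition~2 gives exact recovery when the minimal separation exceeds four times a uniform bound on the estimation error.

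Complete linkage without separation has been studied through its approximation factor. This is the largest diameter of its $K$ groups divided by the smallest value achievable with $K$ groups. For general metrics, Dasgupta and Long (2005) proved a lower bound of order $\log K$. Arutyunova et al.\ (2024) raised it to order $K$, and Dasgupta and Laber (2024) proved the upper bound $K^{1.30}$ for $K>4$. For norms on $\mathbb R^p$, Ackermann et al.\ (2014) proved an upper bound of order $\log K$ with a constant depending on $p$, and Gro{\ss}wendt and R\"oglin (2017) removed the factor $\log K$. In the $\ell_\infty$-distance, the radius of a set is half its diameter, so the $K$-center bounds of these two papers apply and give $2^{O(p)}$. The lower bounds of Ackermann et al.\ grow at most logarithmically in $K$ and need a dimension that grows with $K$. None of these results uses sparsity. Nor does a packing argument apply directly to sparse vectors, since the $p$ coordinate vectors are equidistant.

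In this paper, we ask whether the sparsity of the coefficients protects the grouping step when the groups are not separated. It does. The worst-case factor is finite for each sparsity $s$, and it equals $2^{s+o(s)}$. The same proof gives a subexponential bound in the dimension, so $s$-sparse vectors are exponentially harder for complete linkage than $s$-dimensional ones. We also show that the protection disappears under the Euclidean distance, although the two distances are equivalent on sparse vectors.

Section~2 gives the model and Section~3 the procedure. Section~4 states the results, Section~5 presents the worst-case examples, and Section~6 concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Models}

For individuals $i=1,\ldots,N$, each observed over $T$ periods, let
\[
Y_i=X_i\beta_i+\epsilon_i,\qquad \beta_i\in\mathbb R^p .
\]
A vector is \emph{$s$-sparse} if it has at most $s$ non-zero entries. We call $x_1,\ldots,x_N\in\mathbb R^p$ \emph{$(K,s,r)$-grouped} if there are at most $K$ vectors, called \emph{centres}, such that each centre is $s$-sparse and each $x_i$ is within $\ell_\infty$-distance $r$ of some centre. The centres may be arbitrarily close to one another. The $x_i$ need not be sparse, so small false positives are allowed.

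Let $r_K(s)$ be the smallest $r$ for which $\beta_1,\ldots,\beta_N$ are $(K,s,r)$-grouped. The model of Zhu, Jin and Han (2026), with $K_0$ groups of sparsity at most $s$, is the case $r_{K_0}(s)=0$.

\section{Estimation Procedure}

Let $\hat\beta_1,\ldots,\hat\beta_N$ be any initial estimators, for example individual SCAD estimators, and put
\[
\xi=\max_{i}\|\hat\beta_i-\beta_i\|_\infty .
\]
Complete linkage is applied to $x_i=\hat\beta_i$. It starts from singletons and repeatedly merges two clusters $A,A'$ that minimize $\max_{x\in A,\,x'\in A'}\|x-x'\|_\infty$. Ties may be broken in any way. The minimum is the \emph{height} of the merge. Heights never decrease, and each height equals the diameter of the new cluster (see, for example, Dasgupta and Laber, 2024). We write $\hat\Delta_K$ for the partition with $K$ groups.

\section{Theoretical Properties}

\subsection{Notation}

Distances and diameters refer to $\ell_\infty$ unless stated otherwise. Logarithms are to base $2$, and $\psi(s)=s(\log\log s)^2/\log s$, so that $\psi(s)=o(s)$. The letters $c_0$ and $C$ denote positive absolute constants.

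Let $W_K$ be the largest diameter of a group in $\hat\Delta_K$, and let $\mathrm{opt}_K$ be the smallest possible value of the largest diameter over all partitions into $K$ groups. Define $R(s,p)$ as the smallest constant such that
\[
W_K\le 2r\,R(s,p)
\]
for all $K\le N$, all $r>0$, all $(K,s,r)$-grouped vectors in $\mathbb R^p$, and all ways of breaking ties. Here $2r$ is the diameter guaranteed by grouping the vectors around their centres. Finally, let $R(s)=\sup_pR(s,p)$, which is non-decreasing in $s$.

\subsection{Main Results}

\begin{theorem}\label{t1}
For every $s\ge16$,
\[
2^s\le R(s)\le 2^{s+C\psi(s)} .
\]
Moreover, the supremum of $W_K/\mathrm{opt}_K$ over all $p$, all $K$ and all families of $s$-sparse vectors with $\mathrm{opt}_K>0$ lies between $2^{s-1}$ and $2R(s)$.
\end{theorem}

Theorem~\ref{t1} shows that $R(s)$ is finite for every $s$ and that $R(s)^{1/s}\to2$. The bound involves none of $N$, $K$ and $p$. To leading order, each non-zero coefficient costs exactly one doubling of the diameter.

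\begin{proposition}\label{p1}
For any initial estimators, and simultaneously for all $K\le N$ and $s\ge1$,
\[
\max_{G\in\hat\Delta_K}\ \max_{i,i'\in G}\|\beta_i-\beta_{i'}\|_\infty
\le 2R(s)\,r_K(s)+\{2R(s)+2\}\,\xi .
\]
In an inequality of this form valid for all initial estimators, neither the coefficient of $r_K(s)$ nor that of $\xi$ can be smaller than $2^{s+1}$.
\end{proposition}

Proposition~\ref{p1} is deterministic, so it also holds for a data-driven $K$. Suppose that there are $K_0$ exact groups of bounded sparsity and that $\xi=O_p(\sqrt{\log p/T})$, the rate in Proposition~1 of Zhu, Jin and Han (2026). Then, at every cut with $K\ge K_0$, each fitted group is homogeneous up to that same order. No separation is needed, and $K_0$ may grow at any rate. In particular, two true groups further apart than $\{2R(s)+2\}\xi$ are never mixed at such a cut, however the other groups are placed.

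\begin{theorem}\label{t2}
For all sufficiently large $p$,
\[
2^{c_0p/\log p}\le R(p,p)\le 2^{C\psi(p)} .
\]
\end{theorem}

Theorem~\ref{t2} concerns arbitrary vectors in $\mathbb R^p$, for which $R(p,p)$ is exactly the worst-case approximation factor. It improves the bound $2^{O(p)}$ quoted in Section~1 and determines the exponent up to a factor $(\log\log p)^2$. Together with Theorem~\ref{t1}, it gives $R(s)/R(s,s)=2^{s+o(s)}$. The exponential loss therefore comes from the supports varying across groups.

\begin{theorem}\label{t3}
Let all distances, including those used by complete linkage, be Euclidean. For every integer $H\ge2$, there is a finite family of $31$-sparse vectors that lie within distance $\sqrt2$ of $K=(4H+1)^{30}$ centres, each $30$-sparse, and for which $W_K\ge H$ however ties are broken.
\end{theorem}

Theorem~\ref{t3} shows that the Euclidean analogue of $R(30)$ is infinite. On $31$-sparse vectors, the Euclidean and $\ell_\infty$-distances differ by a factor of at most $\sqrt{62}$. Hence Theorem~\ref{t1} is a property of the particular distance, and it does not survive a bounded distortion.

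\section{Worst-Case Study}

Our results are worst-case statements, so we give explicit designs in place of simulations. Example~1 gives the lower bounds in Theorems~\ref{t1} and~\ref{t2}, and Example~2 gives Theorem~\ref{t3}.

\medskip\noindent\textbf{Example 1:}
Fix $1<\theta<2$ and integers $J\ge1$ and $q$ with $(2q)^J<2^q$. There is one individual for each label $\sigma\in\{-1,1\}^q$ and each word $c\in\{1,\ldots,q\}^J$. Its vector consists of blocks numbered $0,\ldots,J$:
\[
x(\sigma,c)=\big(\sigma,\ \theta\sigma_{c_1}e_{c_1},\ \theta^2\sigma_{c_2}e_{c_2},\ \ldots,\ \theta^J\sigma_{c_J}e_{c_J}\big)\in\mathbb R^{(J+1)q},
\]
where $e_1,\ldots,e_q$ are the coordinate vectors. Its centre is obtained by replacing block $0$ with zero. There are $(2q)^J$ centres, so the vectors are $(K,J,1)$-grouped with $K=2^q-1$. Complete linkage will group the individuals by label, and there are more labels than centres.

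\medskip\noindent\textbf{Example 2:}
Here clusters are nearly balls, and labels are stored in small bumps on their surfaces. The idea of placing many independent bumps on a sphere comes from entropy lower bounds for convex bodies (Dudley, 1974).

Fix $H$ and $K$ as in Theorem~\ref{t3}, and take $\gamma>0$ small enough given $H$. Let $w_j=(1-\gamma)^{-j}$, and let $J$ be the first index with $w_J\ge H$. Put $q=\lceil\gamma^{-1.1}\rceil$ and $\phi=3\sqrt\gamma$, and let $\omega$ be a primitive cube root of unity. Write $\mathbb R^{30}=E_1\oplus\cdots\oplus E_5$, an orthogonal sum of copies of $\mathbb C^3$.

Choose unit vectors $u_{jc}\in\mathbb C^3$, for $0\le j\le J$ and $1\le c\le q$, such that the vectors $\pm\omega^mu_{jc}$, $m=0,1,2$, are all more than $2\phi$ apart. Let $u^\ell_{jc}$ be the copy of $u_{jc}$ in $E_\ell$, and let $\cD$ be the set of all $\pm\omega^mu^\ell_{jc}$. The \emph{cap} of $d\in\cD$ is the set of unit vectors of $\mathbb R^{30}$ within distance $\phi$ of $d$. The caps are disjoint.

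Take a forest with $K+1$ roots at level $J$, in which each node of level $j\ge1$ has one child of level $j-1$ for each $d\in\cD$. Give the nodes of each level distinct labels $\sigma(v)\in\{-1,1\}^q$. For a node $v$ of level $j$, let $F[v,\ell]$ be the odd function on the unit sphere that equals $\pm\sigma_c(v)$ on the cap of $\pm\omega^mu^{\ell'}_{jc}$, for all $m$, $c$ and $\ell'\ne\ell$, and vanishes elsewhere.

Each node $v$ of level $j$ carries an index $\ell(v)$, a point $z_v\in\mathbb R^{30}$, an odd function $f_v$, and \emph{tips}
\[
y_v(d)=z_v+w_j\{\tfrac12+f_v(d)\}\,d,\qquad d\in\cD .
\]
For a root, $\ell(v)=1$, $z_v=0$ and $f_v=0.4\gamma F[v,1]$. For the child $v'$ of $v$ indexed by $d\in E_\ell$, we set $\ell(v')=\ell$ and
\[
z_{v'}=z_v+\gamma\{y_v(d)-z_v\},\qquad f_{v'}=f_v+0.4\gamma\{F[v,\ell]+F[v',\ell]\}.
\]
The individuals are the vectors $(y_v(d),e_v)$, where $v$ has level $0$, $d\in\cD$, and $e_v$ is a coordinate vector used only by $v$. They are $31$-sparse.

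\section{Conclusion}

We have shown that complete linkage with the $\ell_\infty$-distance needs no separation to keep its groups homogeneous, provided that the coefficients are close to sparse centres. The worst-case loss is $2^{s+o(s)}$, and no bound in terms of $s$ holds for the Euclidean distance. Example~1 uses many groups, and for small $K$ the general metric bounds are better than ours. Our results concern the cuts of the dendrogram, and do not cover the selection of $K$ or a subsequent local search. We leave open the factor $(\log\log p)^2$ in Theorem~\ref{t2} and the smallest sparsity at which the Euclidean factor becomes infinite.

\appendix
\section{Supplementary Material}

\subsection{Two Counting Bounds}

In Sections A.1--A.3, the vectors are $(K,s,1)$-grouped, which is no loss by scaling. We identify individuals with their vectors, counting repeated vectors separately.

A \emph{linkage family} is a collection of partitions $\cC(t)$, for $t$ in an interval starting at $0$, that become coarser as $t$ grows and satisfy:
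\begin{itemize}
\item[(L1)] every cluster of $\cC(t)$ has diameter at most $t$;
\item[(L2)] any two distinct clusters of $\cC(t)$ contain points, one from each, at distance greater than $t$.
\end{itemize}
The partitions reached by complete linkage after all merges of height at most $t$ form such a family. Let $M(t)=|\cC(t)|$. For this family, $M(t)\le K$ implies $W_K\le t$.

Fix $0<\eta\le1/4$ and an integer $B\ge2$. Let $n(A,\tau)$ be the number of centres within distance $\tau$ of at least one point of $A$. For $A\in\cC(t)$, define
\[
\core(A,t)=\{j:\ |x_j|>\eta t\text{ for all }x\in A\},
\]
where $x_j$ now denotes the $j$th coordinate of $x$. If $A$ has a point within $\eta t$ of a centre $\alpha$, then $\core(A,t)\subseteq\supp(\alpha)$. Hence
\begin{equation}\label{core}
|\core(A,t)|\le s\qquad\text{whenever }\eta t\ge1 .
\end{equation}
We say that $A$ has a \emph{spike} if $|x_j|>t/2$ for some $x\in A$ and some $j\notin\core(A,t)$. We say that $A$ is \emph{heavy} if $n(\{x\},\eta t/4)>n(A,2t)/B$ for every $x\in A$.

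\begin{lemma}\label{count}
Let $\eta t\ge1$ and $0<\delta\le1/4$, and let $\alpha$ be a centre.
\begin{itemize}
\item[(i)] At most $(2/\delta)^s$ clusters of $\cC(t)$ have no spike, have diameter at most $(1-\delta)t$, and contain a point within $\eta t$ of $\alpha$.
\item[(ii)] At most $2^B$ clusters of $\cC(t)$ are heavy, have diameter at most $(1-\eta)t$, and contain a point within $1$ of $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $A$ be such a cluster. A coordinate $j\notin\supp(\alpha)$ is outside its core, so $|x_j|\le t/2$ throughout $A$. For $j\in\supp(\alpha)$, the number $\min_{x\in A}x_j$ lies in $[\alpha_j-\eta t-t,\ \alpha_j+\eta t]$. This interval has length at most $3t/2$, so it splits into at most $2/\delta$ pieces of length at most $\delta t$. If two clusters select the same piece for every $j\in\supp(\alpha)$, their union has range at most $t$ in every coordinate. This contradicts (L2).

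(ii) Put $\tau=\eta t/4$ and $n_0=n(\{\alpha\},t+1+\tau)$, and let $Y$ be the union of the clusters in question. Since $t\ge4$, we have $t+2+\tau\le2t$. Thus $n(A,2t)\ge n_0$ for each of these clusters. Every $x\in Y$ is within $t+1$ of $\alpha$. By heaviness, the ball of radius $\tau$ around $x$ therefore contains more than $n_0/B$ of the centres counted by $n_0$.

Let $Z\subseteq Y$ be a maximal set with mutual distances greater than $2\tau$. The balls of radius $\tau$ around its points are disjoint, so $|Z|<B$. Every point of $Y$ is within $2\tau$ of $Z$. Assign to each cluster the set of points of $Z$ within $2\tau$ of one of its points. If $A$ and $A'$ receive the same set, each point of $A'$ is within $4\tau=\eta t$ of a point of $A$. All distances between $A$ and $A'$ are then at most $t$, so $A=A'$ by (L2).
\end{proof}

Comparing clusters through a fine covering, with a mesh that shrinks as the number of clusters grows, is due to Ackermann et al.\ (2014). The new ingredients below are the core, which pays for the unbounded dimension, and the count $n(A,2t)$, which makes the remaining loss subexponential.

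\subsection{Descending the Dendrogram}

Define
\[
\Lambda=\lceil s\log(2/\eta)\rceil,\qquad
b_*=\lceil\Lambda/\log B\rceil,\qquad
\delta_g=\eta\,2^{-\max(g-\Lambda,0)/(2s)}\quad(g\ge0),
\]
\[
h_0=\frac1\eta\Big(\frac{12}{\eta}\Big)^{b_*+1}\prod_{g\ge0}(1-\delta_g)^{-1},\qquad
\mu=(s+1)(b_*+1)2^{B+2}.
\]
The product converges, because $\sum_g\delta_g\le\eta(\Lambda+4s)$.

\begin{lemma}\label{descent}
Let $h=(2+2\eta)^{s+1}h_0$. Every linkage family defined up to height $h$ satisfies $M(h)\le\mu K$. If $p=s$, the same holds with $h=h_0$.
\end{lemma}

\begin{proof}
We build a forest whose nodes are clusters with three counters $(a,b,g)$. The cluster $A$ at such a node belongs to $\cC(t)$, where
\[
t=h\,(2+2\eta)^{-a}\Big(\frac{\eta}{12}\Big)^{b}\prod_{i<g}(1-\delta_i).
\]
The roots are the clusters of $\cC(h)$, with counters $(0,0,0)$. At each node we use the first of the following rules that applies. If none applies, the node is a leaf.
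\begin{itemize}
\item[(R1)] Suppose that $\diam A>(1-\delta_g)t$. By (L1), $A$ contains at least two clusters of $\cC((1-\delta_g)t)$. Take two of them as children, with $g$ increased by one.
\item[(R2)] Suppose that $A$ has a spike, witnessed by a point $x$ and a coordinate $j$. The only child is the cluster of $\cC(t/(2+2\eta))$ containing $x$, with $a$ increased by one.
\item[(R3)] Suppose that $g<\Lambda$, that $n(A,\eta t)<2^\Lambda$, and that $A$ is not heavy. Choose $x\in A$ with $n(\{x\},\eta t/4)\le n(A,2t)/B$. The only child is the cluster of $\cC(\eta t/12)$ containing $x$, with $b$ increased by one.
\end{itemize}

\emph{Step 1: every node has $a\le s$, $b\le b_*$ and $\eta t\ge1$.}
Along a branch, $A$ and $t$ decrease. Hence $\core(A,t)$ can only grow and $n(A,2t)$ can only decrease. Write $(A',t')$ for a child.

Under (R2), every $y\in A'$ has $|y_j|>t/2-t'=\eta t'$. So $j$ enters the core, and $a\le|\core(A,t)|$ at every node. Under (R3), every point of $A'$ is within $t'$ of $x$, and $3t'=\eta t/4$. So
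\[
n(A',2t')\le n(\{x\},\eta t/4)\le\min\{n(A,2t)/B,\ n(A,\eta t)\}.
\]
It follows that $n(A,2t)<2^\Lambda B^{1-b}$ at every node with $b\ge1$.

We now argue by induction from the roots. If a node has $a\le s$ and $b\le b_*$, the definition of $h$ gives $\eta t'\ge1$ for its children. At each child, (\ref{core}) then gives $a\le s$, and $n(A',2t')\ge1$ gives $b\le b_*$.

\emph{Step 2: a conserved weight.}
The forest is finite, because $a$ and $b$ are bounded and (R1) reduces the number of individuals in the cluster. Give each node the weight $2^{-g}$. Each rule preserves the total weight, so, as in Kraft's inequality,
\begin{equation}\label{kraft}
M(h)=\sum_{\text{leaves}}2^{-g}.
\end{equation}
Distinct leaves are disjoint sets. Thus the leaves with given counters are distinct clusters of a single partition $\cC(t)$. They have no spike and have diameter at most $(1-\delta_g)t$.

\emph{Step 3: counting the leaves with given $(a,b,g)$.}
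Suppose first that $g\ge\Lambda$. Each leaf has a point within $1\le\eta t$ of a centre. By Lemma~\ref{count}(i), there are at most
\[
K(2/\delta_g)^s\le K\,2^{\Lambda}2^{(g-\Lambda)/2}
\]
leaves, and their total weight is at most $K2^{-(g-\Lambda)/2}$.

Suppose next that $g<\Lambda$, so that $\delta_g=\eta$. Since (R3) does not apply, each leaf either is heavy or has $n(A,\eta t)\ge2^\Lambda$. By Lemma~\ref{count}(ii), at most $2^BK$ leaves are heavy. For the second kind, count the pairs formed by a leaf and a centre within $\eta t$ of it. Each such leaf is in at least $2^\Lambda$ pairs. By Lemma~\ref{count}(i), each centre is in at most $(2/\eta)^s\le2^\Lambda$ pairs. So there are at most $K$ leaves of the second kind.

Summing over $g$, the leaves with given $(a,b)$ have total weight at most
\[
2(2^B+1)K+\frac{K}{1-2^{-1/2}}\le2^{B+2}K .
\]
There are at most $(s+1)(b_*+1)$ pairs $(a,b)$, so (\ref{kraft}) gives $M(h)\le\mu K$.

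\emph{Step 4: the case $p=s$.}
Translate all points and centres so that every coordinate of every point exceeds $h_0$. The centres remain $s$-sparse and the linkage family is unchanged. For $t\le h_0$, every core now contains all coordinates, so (R2) is never used. Thus $a=0$ throughout, and Steps 1--3 hold with $h=h_0$.
\end{proof}

\subsection{From $\mu K$ Clusters to $K$ Clusters}

The halving argument in the next lemma is from Ackermann et al.\ (2014). Gro{\ss}wendt and R\"oglin (2017) showed that the last stage costs only a constant factor. We include a short direct proof of the version that we need.

\begin{lemma}\label{end}
With $h$ as in either case of Lemma~\ref{descent}, every linkage family defined up to $H=20\mu h$ satisfies $M(H)\le K$.
\end{lemma}

\begin{proof}
Assign each individual to a centre within distance $1$. This gives at most $K$ non-empty \emph{cells}, each of diameter at most $2$, and we may take $K$ to be their number. If a cell is itself a cluster of $\cC(H)$, delete its individuals and its centre. What remains is a linkage family up to $H$, and both $M(H)$ and $K$ drop by one. We may therefore assume that no cell is a cluster of $\cC(H)$, and that $K\ge1$. Lemma~\ref{descent} applies to the reduced family and gives $M(h)\le\mu K$.

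If $t\le t'$ and exactly $u$ clusters belong to both $\cC(t)$ and $\cC(t')$, then
\begin{equation}\label{half}
M(t')\le\{M(t)+u\}/2 .
\end{equation}
Take $t'=2t+2$. By (L1) at $t$ and (L2) at $t'$, no two common clusters meet the same cell. So $u\le K$, and $M(2t+2)-K\le\{M(t)-K\}/2$. Start from $t=h\ge2$ and repeat this $\lceil\log(2\mu)\rceil$ times. We reach a height $t_0$ with $2\le t_0\le8\mu h$ and $M(t_0)\le3K/2$. Note that $H\ge2t_0+6$.

Now let $A$ belong to both $\cC(t_0)$ and $\cC(H)$. We charge two cells to $A$, in such a way that every point of $A$ is within $t_0+2$ of some point of each charged cell. If $A$ meets two cells, we charge those. Otherwise $A$ is a proper subset of a cell $O$, and another cluster $A'\in\cC(t_0)$ meets $O$. By (L2), $A'$ is not contained in $O$, so it meets a second cell $O'$. We charge $O$ and $O'$.

If two common clusters were charged the same cell, all distances between them would be at most $2(t_0+2)+2\le H$. This contradicts (L2). Hence $u\le K/2$, and (\ref{half}) gives $M(H)\le K$.
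\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2} and Proposition \ref{p1}}

\emph{Upper bounds.}
Lemma~\ref{end} gives $R(s)\le10\mu(2+2\eta)^{s+1}h_0$ and $R(s,s)\le10\mu h_0$. For $s\ge16$, choose $\eta=1/\log s$ and $B=\lceil\sqrt s\,\rceil$. Then
\[
\Lambda=O(s\log\log s),\qquad b_*=O\Big(\frac{s\log\log s}{\log s}\Big),\qquad \log\mu=O(\sqrt s).
\]
Consequently,
\[
\log h_0=O\big(b_*\log\log s+\eta(\Lambda+s)\big)=O(\psi(s)),
\qquad
(s+1)\log(2+2\eta)=s+O(s/\log s).
\]
This proves the upper bounds on $R(s)$ and $R(p,p)$.

If the vectors are themselves $s$-sparse, choose one of them from each group of an optimal partition as a centre. Then $r=\mathrm{opt}_K$, so $W_K\le2R(s)\,\mathrm{opt}_K$.

For Proposition~\ref{p1}, the estimators are $(K,s,r)$-grouped for every $r>r_K(s)+\xi$. Thus $W_K\le2R(s)\{r_K(s)+\xi\}$. Passing from the estimators to the true coefficients adds at most $2\xi$.

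\medskip
For the lower bounds we use the following observation, which holds for any distance.

\begin{lemma}\label{force}
Let $\cP_0,\cP_1,\ldots$ be successively coarser partitions, with $\cP_0$ the partition into singletons. Suppose that for each $j\ge1$ there is a number $D_j$ with two properties. Every set in $\cP_j$ has diameter at most $D_j$. Any two sets in $\cP_{j-1}$ that lie in different sets of $\cP_j$ contain points, one from each, at distance greater than $D_j$. Then complete linkage passes through every $\cP_j$, however ties are broken.
\end{lemma}

\begin{proof}
Suppose that the current partition lies between $\cP_{j-1}$ and $\cP_j$ and differs from $\cP_j$. Some merge inside a set of $\cP_j$ has height at most $D_j$, while every other kind of merge has height greater than $D_j$. So the next partition also lies between $\cP_{j-1}$ and $\cP_j$.
\end{proof}

\emph{Lower bounds in Theorem~\ref{t1} and Proposition~\ref{p1}.}
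In Example~1, let $\cP_j$ group the individuals with the same $\sigma$ and the same $c_{j+1},\ldots,c_J$. Two individuals with the same label are at distance $\theta^i$, where $i$ is the last position at which their words differ. So the sets in $\cP_j$ have diameter at most $\theta^j$.

Take two sets in $\cP_{j-1}$ that lie in different sets of $\cP_j$. If their labels agree, they are at distance at least $\theta^{j+1}$. Otherwise choose $l$ with $\sigma_l\ne\sigma'_l$. For $j\ge2$, members with $c_{j-1}=l$ differ by $2\theta^{j-1}$ in block $j-1$. For $j=1$, the same holds in block $0$. In all cases there is a pair at distance at least
\begin{equation}\label{margin}
\min(\theta^{j+1},2\theta^{j-1})>\theta^j .
\end{equation}
By Lemma~\ref{force}, complete linkage reaches $\cP_J$, which has $2^q=K+1$ sets. The next merge joins two labels. It therefore joins two individuals that differ by $2\theta^J$ in block $J$, and so do their centres. Taking $J=s$ and $\theta\uparrow2$ gives $R(s)\ge2^s$.

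For Proposition~\ref{p1}, take $\hat\beta_i=x_i$. The choice $\beta_i=x_i$ gives $\xi=0$ and $r_K(s)\le1$. Letting $\beta_i$ be the centre of $x_i$ gives $\xi=1$ and $r_K(s)=0$. In both cases the left side of the inequality is at least $2\theta^s$.

To obtain sparse individuals, replace block $0$ by $2e_\sigma\in\mathbb R^{2^q}$ and take $J=s-1$. The argument above is unchanged, the vectors are $s$-sparse, and $\mathrm{opt}_K\le2$. Hence $W_K/\mathrm{opt}_K\ge\theta^{s-1}$.

\medskip
\emph{Lower bound in Theorem~\ref{t2}.}
In Example~1, take $\theta=3/2$ and $q=\lfloor p/10\rfloor$, and let $J$ be the largest integer with $(2q)^J<2^q$. Then $J\ge q/\log(2q)-1$. Let $\Phi:\mathbb R^{(J+1)q}\to\mathbb R^{10q}$ add together the blocks whose numbers agree modulo $10$.

Let $v$ be the difference between two distinct individuals, and let $i$ be its last non-zero block. Block $i$ has norm at least $\theta^i$, and each block $l$ has norm at most $2\theta^l$. The blocks $l\le i-10$ therefore have total norm at most $6\theta^{i-10}\le0.105\,\|v\|_\infty$. The blocks $i-9,\ldots,i$ are sent to different places, and one of them attains $\|v\|_\infty$. Hence
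\[
0.895\,\|v\|_\infty\le\|\Phi v\|_\infty\le1.105\,\|v\|_\infty .
\]
The left side of (\ref{margin}) equals $\frac43\theta^j$, and $\frac43\times0.895>1.105$. So Lemma~\ref{force} applies to the images, with $D_j=1.105\,\theta^j$. Each image is within distance $1$ of the image of its centre. This gives $R(p,p)\ge0.895\,(3/2)^J\ge2^{c_0p/\log p}$ for large $p$. \qed

\subsection{Proof of Theorem \ref{t3}}

All distances in this section are Euclidean, and $\gamma\to0$ with $H$ fixed.

\emph{Step 1: Example~2 is well defined.}
We have $J=O(1/\gamma)$, so we need $(J+1)q=O(\gamma^{-2.1})$ vectors $u_{jc}$. Take a maximal family with the required spacing. The balls of radius $2\phi$ around the vectors $\pm\omega^mu$, for $u$ in the family, cover the five-dimensional unit sphere of $\mathbb C^3$. So the family has at least $c_0\gamma^{-2.5}$ members, which is enough. Each level has at most $(K+1)|\cD|^J=2^{O(\gamma^{-1}\log(1/\gamma))}\le2^q$ nodes, so distinct labels exist.

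Each $f_v$ is odd and constant on every cap. Along a branch, the caps with first index $j$ are changed only when the nodes of levels $j$ and $j-1$ are created. Hence $|f_v|\le0.8\gamma$. Also $|f_{v'}-f_v|\le0.4\gamma$ for a child $v'$ of $v$, because the two added functions have disjoint supports.

\emph{Step 2: nested bodies.}
For a node $v$ of level $j$, define
\[
\Omega_v=\big\{x\in\mathbb R^{30}:\ \langle x-z_v,u\rangle\le w_j\{\tfrac12+f_v(u)\}\text{ for all unit vectors }u\big\}.
\]
Since $f_v$ is odd, $\diam\Omega_v\le w_j$.

Every tip $y_v(d)$ lies in $\Omega_v$. Indeed, if $u$ is in the cap of $d$, then $f_v(u)=f_v(d)$ and $\langle d,u\rangle\le1$. Otherwise $\langle d,u\rangle\le1-\phi^2/2$, and
\[
(\tfrac12+\gamma)(1-\phi^2/2)\le\tfrac12-\gamma .
\]

Let $v'$ be the child indexed by $d\in E_\ell$, and put $y=y_v(d)$. We claim that $\Omega_{v'}\subseteq\Omega_v$. By the definitions of $z_{v'}$ and $w_{j-1}=(1-\gamma)w_j$, it suffices to show that, for every unit vector $u$,
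\[
w_{j-1}\{f_{v'}(u)-f_v(u)\}\le\gamma\big[w_j\{\tfrac12+f_v(u)\}-\langle y-z_v,u\rangle\big].
\]
The right side is non-negative because $y\in\Omega_v$. If the left side is non-zero, then $u$ lies in the cap of a vector orthogonal to $E_\ell$, so $\langle y-z_v,u\rangle\le\phi w_j$. The right side is then at least $\gamma w_j(\frac12-\gamma-\phi)\ge0.4\gamma w_j$. This proves the claim.

Moreover, $f_{v'}(d)=f_v(d)$, so
\[
y_{v'}(d)=z_{v'}+(1-\gamma)(y-z_v)=y .
\]
Let $P_v$ be the set of individuals belonging to level-$0$ nodes at or below $v$. We have shown that the projection of $P_v$ on $\mathbb R^{30}$ lies in $\Omega_v$ and contains every tip of $v$.

\emph{Step 3: complete linkage follows the forest.}
For a node of level $0$, $P_v$ has diameter at most $w_0=1$. Individuals in different nodes of level $0$ are at distance at least $\sqrt2$. For a node of level $j\ge1$, $P_v$ has diameter at most $(w_j^2+2)^{1/2}$.

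Let $v_1,v_2$ be nodes of level $j-1$ with different parents $\pi_1,\pi_2$. After exchanging their roles if necessary, there is a $c$ with $\sigma_c(\pi_1)=1$ and $\sigma_c(\pi_2)=-1$. Choose $\ell\in\{1,\ldots,5\}$ different from $\ell(v_1)$, $\ell(v_2)$, $\ell(\pi_1)$ and $\ell(\pi_2)$. The three vectors $\omega^mu^\ell_{jc}$ sum to zero, so one of them, say $d$, satisfies $\langle z_{v_1}-z_{v_2},d\rangle\ge0$. By the choice of $\ell$, the cap of $d$ received both of its increments on both branches. Thus $f_{v_1}(d)=f_{v_2}(-d)=0.8\gamma$, and
\[
\langle y_{v_1}(d)-y_{v_2}(-d),\,d\rangle\ge(1+1.6\gamma)w_{j-1}>w_j .
\]
The two tips occur in individuals with different vectors $e_v$. So $P_{v_1}$ and $P_{v_2}$ contain points at distance greater than $(w_j^2+2)^{1/2}$. By Lemma~\ref{force}, complete linkage passes through the partition into the sets $P_v$ at every level.

\emph{Step 4: conclusion.}
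There are $K+1$ roots, so every group of $\hat\Delta_K$ contains the set $P_v$ of some root $v$. The tips $y_v(d)$ and $y_v(-d)$ are at distance $w_J\ge H$, and hence $W_K\ge H$.

The body of each root lies in the ball of radius $w_J\le2H$ around the origin of $\mathbb R^{30}$. By the usual volume bound, this ball has a $1$-net with at most $(4H+1)^{30}=K$ points. These points, padded with zeros, are $30$-sparse, and every individual is within distance $\sqrt2$ of one of them. \qed

\end{document}
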